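# Degree Heterogeneity Governs the Maximal Benefit of Time-Varying Control Scheduling in Undirected Transmission Networks

Claude

*Autonomous unpublished manuscript*

**Simulations suggest that moving the control node over time is especially rewarding in transmission networks, whose nodes pass a conserved quantity to their neighbors. We ask how large this reward can be and which feature of the connectivity limits it. We consider linear discrete-time networks with one input, measure controllability by the trace of the Gramian, and study the relative advantage $\chi$ of the best time-varying schedule over the best fixed node. Every transmission network with $n$ nodes has $1+\chi\le2\sqrt n$, and this order is attained. We then treat weighted undirected connectivities with at most $n$ nodes, a ratio of largest to smallest degree of at most $\Delta$, and horizons of at most $K$. Up to absolute constant factors, the supremum of $1+\chi$ is $\min\{K,\sqrt n,\sqrt L\log\min\{n,K\}+L/\log L\}$, where $L=\lceil\log\Delta\rceil+3$. For unweighted undirected graphs, the maximal order over all horizons is $(\log n)^{3/2}$. It is attained by graphs that gain nothing from time-varying scheduling under induction or raw-connectivity dynamics.**

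## 1 Introduction

Passengers in a transportation system and biomass in a food web move through their networks without being copied. To steer such a network with a single input, one can keep the input at one node, which is a time-invariant control schedule (TICS), or relocate it at every step, which is a time-varying control schedule (TVCS). Relocation is costly, so a designer needs to know how much it can return.

Much of the literature on TVCS concerns the computation of good schedules [1]–[3] or the approximation of a fully actuated system by a sparse schedule [4]; see [5] for a survey. The comparison that we study is due to Nozari, Pasqualetti, and Cortés [6], [7]. For the trace of the Gramian, they express both optimal schedules through a centrality called *$2k$-communicability*. They also distinguish *transmission* dynamics, which redistribute each node's state among its neighbors, from *induction* dynamics, which sample a continuous-time influence process. In their simulations on scale-free and small-world graphs, transmission raises the relative advantage $\chi$ of TVCS and induction lowers it.

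This finding lies outside their theory. The test for $\chi>0$ in [7, Thm. 4.3] compares local centrality with left eigenvector centrality. The latter is the same at all nodes of a strongly connected transmission network, so the test never applies. The tests for $\chi=0$ in [7, Sec. 4.3] require a symmetric or normal system matrix, which transmission generally does not produce even from an undirected graph. To our knowledge, no bound on $\chi$ for transmission networks is available beyond the trivial $1+\chi\le\min\{n,K\}$, where $n$ is the size and $K$ the horizon.

In this paper, we ask how much benefit transmission can create from a given kind of connectivity. For one input and the trace of the Gramian, we find the maximal order of $1+\chi$ for directed connectivities, for weighted undirected ones, and for unweighted undirected ones. In the weighted undirected case the bounds match for all values of the size, the horizon, and the ratio of largest to smallest degree. We also give a worst-case form of the finding of [7]: one graph can have a benefit of maximal order under transmission and none under induction.

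Our upper bound for undirected graphs rests on the time regularity of reversible random walks in $\ell^p$. For fixed $p$ this is classical [8], [9]. In continuous time, the dependence on $p$ follows from the numerical range estimate of Liskevich and Perelmuter [10]. We adapt their reduction to pairs of points to obtain the discrete-time estimate that we need. The choice of a logarithmically large $p$ follows Norris, Peres, and Zhai [11]. Our lower bounds use sharply concentrated hitting times, as do the examples in [11], [12]. The splitting argument for directed networks is of the kind used in [13] and [11, Lemma 2.1].

## 2 Notation and Preliminaries

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if also $b\lesssim a$. Logarithms are natural unless a base is shown. The $i$th coordinate vector is $e_i$, and the imaginary unit is $\mathrm i$.

For a matrix $B$, $\|B\|_F$ is the Frobenius norm and $\|B\|_{a\to b}$ is the operator norm from complex $\ell^a$ to complex $\ell^b$. The Riesz–Thorin theorem [14, Thm. 1.1.1] states that $\log\|B\|_{a\to b}$ is a convex function of $(1/a,1/b)\in[0,1]^2$.

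### 2.1 Connectivity and dynamics

A *connectivity* is a nonnegative $n\times n$ matrix $C$, where $c_{ij}$ is the weight of the edge from $j$ to $i$. Self-loops are allowed. We assume that all *degrees* $d_j=\sum_ic_{ij}$ are positive and set $D=\operatorname{diag}(d_1,\dots,d_n)$. The *degree ratio* is $\max_jd_j/\min_jd_j$. We call $C$ *undirected* if $C=C^T$, and *unweighted* if its entries are $0$ or $1$ and its diagonal is zero.

Following [7, App. A], the system matrix $A$ is obtained from $C$ in one of three ways:

- **Transmission:** $A=CD^{-1}$.
- **Induction:** $A=e^{(C-\alpha I)T_s}$, with $\alpha,T_s>0$.
- **Raw connectivity:** $A$ is a positive multiple of $C$.

In an *undirected transmission network* $C$ is symmetric, but $A$ generally is not.

### 2.2 Random walks

For a transmission network, $P=A^T$ is the transition matrix of a random walk $(X_k)$. We write $\mathbb P_i$ and $\mathbb E_i$ for probability and expectation when $X_0=i$, so that $A^ke_i$ is the distribution of $X_k$. For each node $y$, let
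$$\beta(y)=\max_xP_{xy}.$$

## 3 Problem Statement: The Largest Benefit of Time-Varying Scheduling Under Transmission

Consider the dynamics
$$x(k+1)=Ax(k)+e_{\iota_k}u(k),\qquad k=0,\dots,K-1,$$
where any node may serve as the control node $\iota_k$. The controllability Gramian is
$$\mathcal W_K=\sum_{k=0}^{K-1}A^ke_{\iota_{K-1-k}}e_{\iota_{K-1-k}}^T(A^k)^T.$$
The $2k$-communicability of node $i$ [7] and its maximum over the nodes are
$$R_i(k)=\|A^ke_i\|_2^2,\qquad M(k)=\max_iR_i(k).$$
Since $\operatorname{tr}\mathcal W_K=\sum_kR_{\iota_{K-1-k}}(k)$, the optimal traces under TVCS and TICS and the relative advantage of TVCS are
$$f^{\rm TV}=\sum_{k=0}^{K-1}M(k),\qquad f^{\rm TI}=\max_i\sum_{k=0}^{K-1}R_i(k),\qquad \chi=\frac{f^{\rm TV}}{f^{\rm TI}}-1.$$

In a strongly connected, aperiodic transmission network, all $R_i(k)$ have the same positive limit, so $\chi\to0$ as $K\to\infty$. The benefit is therefore a transient effect, and we allow the horizon to be chosen with the network.

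**Definition 3.1 (Maximal benefit).** Let $\chi^*(n,K,\Delta)$ be the supremum of $\chi$ over all connected undirected transmission networks with at most $n$ nodes and degree ratio at most $\Delta$, and over all horizons of at most $K$.

**Problem 1.** Determine the order of $1+\chi^*(n,K,\Delta)$. Find the corresponding orders for directed and for unweighted undirected connectivities, and decide whether the benefit can be due to transmission alone.

## 4 Main Results

We begin with a bound that holds for all transmission networks. We then show how the degree ratio constrains the evolution of $2k$-communicability and use this to solve Problem 1. The proofs are given in Appendix B.

### 4.1 Directed Transmission Networks

For general nonnegative $A$, the benefit can be of order $n$. Take a directed cycle in which the edge into one node has weight $a$, the edge out of it has weight $1/a$, and all other weights are $1$. With $K=n$, we have $1+\chi\to n-1$ as $a\to\infty$. Transmission rules this out.

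**Theorem 4.1 (Square-root law).** *Every transmission network with $n$ nodes satisfies $1+\chi\le2\sqrt n$ at every horizon. If $n\ge4$ is a perfect square, there is a strongly connected unweighted transmission network with $n$ nodes for which $1+\chi\to(\sqrt n+1)/2$ as $K\to\infty$.*

### 4.2 Persistence of Central Nodes

A large $\chi$ requires many nodes, each of which stands out for only a small part of the horizon. In undirected networks, the degree ratio limits how quickly a node can lose its centrality.

**Proposition 4.2 (Slow variation of $2k$-communicability).** *Consider an undirected transmission network with degree ratio at most $\Delta$. For integers $q\ge2$ and $k\ge8q$, let*
$$\delta(k,q)=6000\,\Delta^{1/q}\frac{\sqrt q}{k}.$$
*Then, for every node $i$ and every $j\ge3k$,*
$$\Big|\sqrt{R_i(j+2)}-\sqrt{R_i(j)}\Big|\le\delta(k,q)\sqrt{M(k)}.$$

This estimate does not depend on $n$. To interpret it, take $q$ of order $1+\log\Delta$. Unless $M(3k)$ is much smaller than $M(k)$, the most central node at scale $3k$ keeps a constant fraction of its centrality for at least on the order of $k/\sqrt q$ steps of the same parity. A TICS at that node collects all of these contributions.

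### 4.3 Undirected Transmission Networks

The following is our main result.

**Theorem 4.3 (Maximal benefit and degree heterogeneity).** *For all integers $n,K\ge2$ and all $\Delta\ge1$,*
$$1+\chi^*(n,K,\Delta)\asymp\min\Big\{K,\ \sqrt n,\ \sqrt L\,\log\nu+\frac L{\log L}\Big\},\tag{1}$$
*where $L=\lceil\log\Delta\rceil+3$ and $\nu=\min\{n,K\}$.*

For large $n$ and $K\ge n$, formula (1) has three regimes.

| Degree heterogeneity | Order of $1+\chi^*$ |
|---|---|
| $L\le(\log n\log\log n)^2$ | $\sqrt L\,\log n$ |
| $(\log n\log\log n)^2\le L\le\sqrt n\log n$ | $L/\log L$ |
| $L\ge\sqrt n\log n$ | $\sqrt n$ |

In the first regime, the benefit accumulates over about $\log n$ dyadic ranges of $k$, each of which contributes about $\sqrt L$. In the second, it comes from a short period of almost deterministic transport. In the third, undirected networks match the order of directed ones. Theorem 4.3 shows that this requires $\log\Delta$ to be at least of order $\sqrt n\log n$.

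### 4.4 Transmission Versus Induction

An unweighted graph has degree ratio at most $n$. The resulting bound remains sharp without the freedom to choose weights.

**Theorem 4.4 (Unweighted undirected graphs).** *Every connected unweighted undirected graph with $n\ge2$ nodes has $1+\chi\lesssim(\log n)^{3/2}$ under transmission, at every horizon. Conversely, for every sufficiently large $n$ there is such a graph for which*

1. *under transmission, $\chi\gtrsim(\log n)^{3/2}$ at some horizon $K\le n$;*
2. *under raw connectivity, and under induction with any $\alpha,T_s>0$, $\chi=0$ at every horizon.*

Thus a graph can have one node that is most central at all scales under both symmetric dynamics, and still be extremal, up to a constant factor, under transmission.

## 5 Case Study: Networks That Attain the Bounds

Two families of networks account for the two terms in (1) that involve $L$. To *join two sets of nodes with weight $w$* means to fill the corresponding block of $C$ with equal entries of sum $w$, and likewise the transposed block.

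### 5.1 Conveyor Networks

Fix an integer $N\ge2$. Take layers $U_0,\dots,U_{N+2}$, where $U_N$ is a single node and every other layer has $N$ nodes. Join $U_j$ and $U_{j+1}$ with weight $N^j$, for $0\le j\le N+1$. An input advances by one layer at almost every step, and it is concentrated only when it passes $U_N$.

**Proposition 5.1 (Conveyor networks).** *This network has $(N+1)^2$ nodes and degree ratio at most $N^{N+2}$. Under transmission, $1+\chi\ge(N+1)/(4e^2)$ at horizon $N+1$.*

### 5.2 Delayed-Hub Networks

Fix integers $\ell\ge50$ and $S\ge1$, and let $N=\ell^2$ and $K_0=N2^{S+1}$. The network consists of a set $Z$, called the sink, and $S$ disjoint branches. Branch $s\in\{1,\dots,S\}$ has parameters
$$\tau=2^{s+1},\qquad t=N\tau,\qquad h=50\ell\tau\le t.$$
It consists of layers $U_0,\dots,U_N$ and a set $H$ of $h$ hubs.

**Definition 5.2 (Delayed-hub network).** A transmission network on these nodes is a *delayed-hub network* if the following conditions hold for every branch.

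- **(H1)** From any node of $U_j$ with $j<N$, the walk moves to $U_{j+1}$ with probability $2/\tau$ and, if $j\ge1$, to $U_{j-1}$ with probability $1/\tau$. Otherwise it stays in $U_j$.
- **(H2)** From any node of $U_N$, it moves to $U_{N-1}$ and to $Z$ with probability $1/(h+2)$ each, and otherwise to $H$. From $H$ it moves to $U_N$.
- **(H3)** We have $\beta\le1/t$ on $U_0,\dots,U_{N-2}$, and $\beta\le1/h$ on $U_{N-1}\cup U_N\cup H$.
- **(H4)** There is a set $Z'\subseteq Z$ on which $\beta\le1/K_0$. From any node of $Z$, the walk moves to $Z'$ with probability at least $1-K_0^{-2}$.

An input at $U_0$ stays diffuse for about $t$ steps. It then gathers on the hubs for about $t/\ell$ steps and drains into the sink. Each branch serves one dyadic range of scales.

**Proposition 5.3 (Delayed-hub networks).**

1. *Every delayed-hub network has $1+\chi\gtrsim S\ell$ at horizon $K_0$.*
2. *There is a connected undirected delayed-hub network with at most $K_0^3$ nodes and degree ratio at most $e^N$.*
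3. *For each $n\ge8N2^NK_0^3$, there is a connected unweighted undirected delayed-hub network with exactly $n$ nodes.*

## 6 Conclusions and Discussion

For one input and the trace of the Gramian, we have found the order of the largest benefit of TVCS under transmission. Conservation alone limits it to order $\sqrt n$. With undirected connectivity, the degree ratio imposes a further limit by restricting how precisely the network can time the arrival of an input at a small set of nodes. On unweighted undirected graphs, the maximal order is $(\log n)^{3/2}$, and the entire benefit can disappear when the dynamics are changed to induction.

These are worst-case statements. They do not say that transmission is more favorable than induction on every graph. The constants in Theorems 4.3 and 4.4 are also too crude to predict the values of $\chi$ reported in [7] for real networks. Multiple inputs and other Gramian metrics remain to be studied. We also leave open whether $1+\chi\le(\sqrt n+1)/2$ for all transmission networks, which would make the example in Theorem 4.1 exactly extremal.

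# Appendix

## A Time Regularity of Reversible Random Walks

In this appendix $C=C^T$, $P=D^{-1}C$, $q\ge2$ is an integer, and $p=2q$. We equip $\mathbb C^n$ with the norm $\|g\|_{p,d}=(\sum_xd_x|g_x|^p)^{1/p}$ and use the same symbol for the induced operator norm. Jensen's inequality gives $\|P\|_{p,d}\le1$, and likewise $\|P\|_{2,d}\le1$.

**Lemma A.1 (Numerical range).** *Let $\|g\|_{p,d}=1$ and write*
$$\omega=\sum_xd_x(Pg)_x\,\overline{g_x}\,|g_x|^{p-2}=\varrho e^{\mathrm i\phi},\qquad\varrho\ge0.$$
*Then $\varrho^q(1+\sqrt q\,|\sin\phi|)\le1$.*

*Proof.* The numbers $c_{xy}(|g_x|^p+|g_y|^p)/2$ form a probability distribution on ordered pairs $(x,y)$. Denote its expectation by $\mathbb E$. For a pair of positive probability, let $(s,t)$ be the positive multiple of $(|g_x|,|g_y|)$ with $s^p+t^p=2$. Let $\gamma$ be an argument of $g_y\overline{g_x}$, chosen arbitrarily if this number is zero. Averaging the terms $(x,y)$ and $(y,x)$ of $\omega$ gives
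$$\omega=\mathbb E[a\cos\gamma+\mathrm i\,b\sin\gamma],\qquad a=st\,\frac{s^{p-2}+t^{p-2}}2,\quad b=st\,\frac{s^{p-2}-t^{p-2}}2.$$
By the power mean inequality, $0\le a\le st\le1$. Hence $b^2=a^2-(st)^p\le a^2-a^{2q}$.

Set $\xi=\mathbb E a^2\in[0,1]$. The Cauchy–Schwarz and Jensen inequalities yield
$$(\operatorname{Re}\omega)^2\le\xi\,\mathbb E\cos^2\gamma,\qquad(\operatorname{Im}\omega)^2\le(\xi-\xi^q)\,\mathbb E\sin^2\gamma.$$
In particular $\varrho\le1$, which proves the claim if $\omega$ is real. Otherwise $v=\xi^{q-1}\in(0,1)$, and the two bounds combine to
$$\varrho^{-2}\ge\xi^{-1}\Big(1+\frac v{1-v}\sin^2\phi\Big).$$
Raise this to the power $q$ and use Bernoulli's inequality and $\xi^{-q}\ge1/v$. We obtain
$$\varrho^{-2q}\ge\frac1v+\frac{q\sin^2\phi}{1-v}\ge(1+\sqrt q\,|\sin\phi|)^2,$$
where the last step is again Cauchy–Schwarz. ∎

**Lemma A.2 (Two-step differences).** *If $k\ge8q$, then $\|P^k-P^{k+2}\|_{p,d}\le6000\sqrt q/k$.*

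*Proof.* We recover $P^k-P^{k+2}$ from the Fourier coefficients of a high power of the resolvent. Set
$$m=8q,\qquad r=\sqrt{\frac{(k+1)(k+2)}{(k+m)(k+m+1)}},\qquad\kappa=\frac r{1-r}.$$
Since $k/(k+m)\le r<1$, we have $\kappa\ge k/m\ge1$. Define
$$G(\theta)=(1-r)^m(I-re^{\mathrm i\theta}P)^{-m}=\sum_{j\ge0}w_je^{\mathrm ij\theta}P^j,\qquad w_j=\binom{j+m-1}j(1-r)^mr^j.$$

*Step 1: a bound on $G$.* Let $g$ and $\omega$ be as in Lemma A.1, and put $Y=|1-re^{\mathrm i\theta}\omega|/(1-r)$. By Hölder's inequality,
$$\|(I-re^{\mathrm i\theta}P)g\|_{p,d}\ge(1-r)Y.\tag{2}$$
The identity $|1-re^{\mathrm i\theta}\omega|^2=(1-r\varrho)^2+4r\varrho\sin^2\frac{\theta+\phi}2$ gives
$$Y^2\ge\big(1+\kappa(1-\varrho)\big)^2+\kappa^2\varrho\sin^2(\theta+\phi).$$
We claim that
$$Y^{4q}\ge1+\tfrac18q\kappa^2\sin^2\theta.\tag{3}$$
If $\varrho\le1/2$ or $|\sin(\theta+\phi)|\ge|\sin\theta|/2$, then $Y^2\ge1+\kappa^2\sin^2\theta/8$, and Bernoulli's inequality gives (3).

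Otherwise $\varrho\in(1/2,1]$, so that $(2-\varrho)^2\ge1/\varrho$. Moreover $|\sin\phi|\ge|\sin\theta|-|\sin(\theta+\phi)|\ge|\sin\theta|/2$. The function $x\mapsto(1+x)^{2q}-1$ is convex and vanishes at $0$, and $\kappa\ge1$. Together with Lemma A.1, this gives
$$Y^{2q}-1\ge\kappa\big((2-\varrho)^{2q}-1\big)\ge\kappa(\varrho^{-q}-1)\ge\tfrac12\kappa\sqrt q\,|\sin\theta|,$$
which again implies (3). Since (2) and (3) hold for every unit vector $g$, and $m=8q$,
$$\|G(\theta)\|_{p,d}\le\big(1+\tfrac18q\kappa^2\sin^2\theta\big)^{-2}.\tag{4}$$

*Step 2: the weights.* The ratio $w_{j+1}/w_j=r(j+m)/(j+1)$ decreases in $j$, and the choice of $r$ gives $w_k=w_{k+2}$. Thus $w_{k+1}$ is the largest weight. Also $w_{k+1}\le2w_k$, because $k\ge m$.

The $w_j$ form a negative binomial distribution with variance $m\kappa(1+\kappa)\le\sigma^2$, where $\sigma=4\kappa\sqrt q$. By Chebyshev's inequality, a set of at most $4\sigma+1\le5\sigma$ integers carries mass at least $3/4$. Therefore
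$$w_k\ge\frac3{40\sigma}=\frac3{160\kappa\sqrt q}.$$

*Step 3: inversion.* We have
$$w_k(P^k-P^{k+2})=\frac1{2\pi}\int_{-\pi}^\pi e^{-\mathrm ik\theta}(1-e^{-2\mathrm i\theta})G(\theta)\,d\theta.$$
By (4) and the bounds $2\theta/\pi\le\sin\theta\le\theta$ on $[0,\pi/2]$, the right side has norm at most
$$\frac4\pi\int_0^\infty\theta\Big(1+\frac{q\kappa^2\theta^2}{2\pi^2}\Big)^{-2}d\theta=\frac{4\pi}{q\kappa^2}.$$
Dividing by $w_k$ and using $\kappa\ge k/(8q)$ gives the bound $(5120\pi/3)\sqrt q/k\le6000\sqrt q/k$. ∎

## B Additional Lemmas and Proofs

**Lemma B.1 (Basic properties).** *Every transmission network satisfies the following.*

1. *$M$ is nonincreasing, $M\le1$, and $f^{\rm TI}\ge\max\{1,K/n\}$.*
2. *The sum of $R_i$ over any $K$ consecutive times is at most $f^{\rm TI}$.*
3. *For $k\ge1$ and any nonempty set $H$ of nodes, $\mathbb P_i(X_k\in H)^2/|H|\le R_i(k)\le\mathbb E_i\beta(X_k)$.*

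*Proof.* Since $A^ke_i$ is a probability vector, $1/n\le R_i(k)\le1$, and $R_i(0)=1$. The vector $A^{s+k}e_i$ is a convex combination of the vectors $A^ke_j$ with coefficients $(A^s)_{ji}$. Hence $R_i(s+k)\le\sum_j(A^s)_{ji}R_j(k)$. These facts give parts 1 and 2.

For part 3, write $R_i(k)=\sum_y\mathbb P_i(X_k=y)^2$. The lower bound is Cauchy–Schwarz, and the upper bound follows from $\mathbb P_i(X_k=y)\le\beta(y)$. ∎

**Proof of Theorem 4.1.** For $0\le j\le k<K$, we have $\|A^ke_i\|_2\le\|A^{k-j}\|_F\|A^je_i\|_2$. Summing over $j$ and applying Cauchy–Schwarz,
$$(k+1)^2R_i(k)\le\Big(\sum_{j=0}^k\|A^j\|_F^2\Big)\Big(\sum_{j=0}^kR_i(j)\Big)\le n(f^{\rm TI})^2.$$
Since $M\le1$, it follows that
$$f^{\rm TV}\le\int_0^\infty\min\{1,n(f^{\rm TI})^2/x^2\}\,dx=2\sqrt n\,f^{\rm TI}.$$

For $n=\ell^2$, arrange $\ell$ layers in a cycle. One layer is a single node, and each of the others has $\ell+1$ nodes. Give every node an edge to every node of the next layer. For $k\ge1$, $A^ke_i$ is uniform on a layer, and for some $i$ this layer is the single node. So $f^{\rm TV}=K$. Over $\ell$ consecutive positive times, each $R_i$ sums to $1+(\ell-1)/(\ell+1)=2\ell/(\ell+1)$. Thus $f^{\rm TI}/K\to2/(\ell+1)$. ∎

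**Proof of Proposition 4.2.** Let $p=2q$ and $p'=p/(p-1)$. Every matrix $B$ satisfies $\|B\|_{p\to p}\le\Delta^{1/p}\|B\|_{p,d}$, and similarly for the exponent $2$. Duality and Lemma A.2 give
$$\|A^k-A^{k+2}\|_{p'\to p'}\le6000\,\Delta^{1/(2q)}\frac{\sqrt q}k,\qquad\|A^k\|_{2\to2}\le\Delta^{1/2}.$$
Also $\|A^k\|_{1\to1}=1$ and $\|A^k\|_{1\to2}=\sqrt{M(k)}$. Since $\frac1{p'}=(1-\frac1q)\cdot1+\frac1q\cdot\frac12$, the Riesz–Thorin theorem yields
$$\|A^k\|_{1\to p'}\le M(k)^{1/(2q)},\qquad\|A^k\|_{p'\to2}\le M(k)^{1/2-1/(2q)}\Delta^{1/(2q)}.$$
Now write
$$(A^j-A^{j+2})e_i=A^k\,(A^k-A^{k+2})\,A^k\,(A^{j-3k}e_i).$$
The last factor has $\ell^1$ norm $1$. Passing through $\ell^1\to\ell^{p'}\to\ell^{p'}\to\ell^2$, we get $\|(A^j-A^{j+2})e_i\|_2\le\delta(k,q)\sqrt{M(k)}$. The claim follows from the triangle inequality. ∎

**Proof of Proposition 5.1.** There are $N(N+2)+1$ nodes. The degrees lie between $1/N$ and $2N^N$, so their ratio is at most $N^{N+2}$. From every layer but the last, the walk steps forward with probability at least $N/(N+1)$. Starting in $U_0$ gives $M(N)\ge(N/(N+1))^{2N}\ge e^{-2}$. By monotonicity, $f^{\rm TV}\ge(N+1)e^{-2}$.

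Between two visits to $U_N$, the walk steps backward out of $U_N$ or out of $U_{N+1}$. The expected number of such steps among the first $N$ is less than $1$. So the expected number of visits to $U_N$ by time $N$ is at most $2$, from any start. Since $\beta\le1/N$ outside $U_N$, Lemma B.1(3) gives $f^{\rm TI}\le1+N\cdot\frac1N+2=4$. ∎

**Proof of Proposition 5.3.**

*Part 1, upper bound on $f^{\rm TI}$.* Start the walk anywhere, and let $\zeta$ be its first time in $Z$. Before $\zeta$ it stays in one branch, and we count its visits during that period.

By (H2), the expected number of visits to $U_N$ is at most $h+2$. The same bound holds for $H$, since each visit to $H$ is followed by one to $U_N$. The expected number of moves from $U_N$ to $U_{N-1}$ is at most $1$. Hence the expected number of sojourns in $U_0\cup\dots\cup U_{N-1}$ is at most $2$.

A nearest-neighbor walk on $\mathbb Z$ whose upward steps are twice as likely as its downward steps has probability $1/2$ of never falling below its start. By (H1), a visit to $U_j$ with $j<N$ is therefore the last visit to $U_j$ in its sojourn with probability at least $(2/\tau)(1/2)=1/\tau$. So $U_j$ is visited at most $2\tau$ times in expectation. By (H3),
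$$\mathbb E_i\sum_{k<\zeta}\beta(X_k)\le\frac{2\tau N}t+\frac{2\tau+2(h+2)}h\le5.$$
By (H4), the $K_0$ positions following time $\zeta$ all lie in $Z'$, except with probability at most $1/K_0$. Since $\beta\le1$ everywhere,
$$\mathbb E_i\sum_{\zeta\le k<K_0}\beta(X_k)\le1+K_0\cdot\frac1{K_0}+\frac1{K_0}\cdot K_0=3.\tag{5}$$
Adding $R_i(0)=1$ and using Lemma B.1(3), we obtain $f^{\rm TI}\le9$.

*Part 1, lower bound on $f^{\rm TV}$.* Fix a branch and start in its layer $U_0$. Let $(Y_k)$ be a walk on $\mathbb Z$ from $0$ with independent increments $1,-1,0$ of probabilities $2/\tau$, $1/\tau$, $1-3/\tau$. By (H1), we can couple the walks so that $X_k\in U_{Y_k}$ as long as $Y$ has not hit $-1$, up to and including its first visit to $N$.

The walk $Y$ avoids $-1$ forever with probability $1/2$. By Kolmogorov's inequality,
$$\mathbb P\Big(\max_{k\le2t}|Y_k-k/\tau|\ge5\ell\Big)\le\frac{2t\cdot3/\tau}{25\ell^2}=\frac6{25}.$$
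So, with probability at least $1/4$, $X$ first reaches $U_N$ between times $t-5\ell\tau$ and $k_1=t+5\ell\tau$. By (H2) and the strong Markov property, it then alternates between $U_N$ and $H$ for the next $10\ell\tau+1$ steps with probability at least
$$1-\frac{2(10\ell\tau+1)}{h+2}\ge\frac12.$$
If both events occur, the walk is in $H$ at time $k_1$ or $k_1+1$. At one of these two times it is therefore in $H$ with probability at least $1/16$. By Lemma B.1,
$$M(t)\ge\frac1{256h}=\frac{\ell}{12800\,t}.$$
The intervals $[t/2,t)$ of the $S$ branches are disjoint and lie in $[0,K_0)$. Since $M$ is nonincreasing, $f^{\rm TV}\ge S\ell/25600$. This proves part 1.

*Part 2.* Let $|Z|=SK_0^2$, and in each branch let $|U_j|=t$ for all $j$. Join

- $U_j$ and $U_{j+1}$ with weight $2^{j+1}N$, for $j<N$;
- $U_N$ and $Z$ with weight $2^NN$;
- $U_N$ and $H$ with weight $2^NNh$.

For $j<N$, fill the diagonal block of $U_j$ with equal entries so that its nodes have degree $2^j$. This is possible because $\tau\ge4$. Fill the diagonal block of $Z$ in the same way, so that its nodes have degree $2^NN$.

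Dividing each joining weight by the total degree of the set being left gives (H1) and (H2). On each layer, hub set, and the sink, $\beta$ is at most the reciprocal of the size of that set. The probability of leaving $Z$ in one step is $S/|Z|=K_0^{-2}$. So (H3) holds, and (H4) holds with $Z'=Z$.

The network is connected, and all degrees lie between $1$ and $2^{N+1}N\le e^N$. The number of nodes is at most $2(N+2)K_0+SK_0^2\le K_0^3$.

*Part 3.* Let $Z$ be a clique with a distinguished node $z$. In each branch let $|U_j|=2^jt$ for $j<N$, and add the following edges.

- For $j\le N-2$, partition $U_j\cup U_{j+1}$ into complete bipartite graphs, each with $N$ nodes in $U_j$ and $2N$ nodes in $U_{j+1}$.
- Give each node of $U_{N-1}$ its own $2N$ new neighbors. These form $U_N$.
- Make every node of $U_N$ adjacent to $z$ and to all of $H$.
- Place a $(t-2N)$-regular graph on $U_0$, and a $(t-3N)$-regular graph on each of $U_1,\dots,U_{N-1}$. These graphs exist because the layer sizes are even and exceed the degrees.

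The resulting graph is connected. The degrees are $t$ in $U_0,\dots,U_{N-1}$, $h+2$ in $U_N$, and at least $|U_N|\ge h$ in $H\cup\{z\}$. Counting neighbors gives (H1) and (H2). Condition (H3) holds because $1/\beta(y)$ is the smallest degree of a neighbor of $y$.

The branches have $n_0\le4N2^NK_0$ nodes in total, so $n\ge2n_0K_0^2$. Take $|Z|=n-n_0$ and $Z'=Z\setminus\{z\}$. Then $|Z'|\ge n_0K_0^2$ and $\beta\le1/|Z'|$ on $Z'$. A step from $Z$ misses $Z'$ with probability at most $n_0/|Z'|$. This gives (H4). ∎

**Proof of Theorem 4.3.**

*Upper bound.* The right side of (1) is nondecreasing in $n$ and $K$, so we may let these denote the actual size and horizon. The bounds $K$ and $2\sqrt n$ follow from Lemma B.1(1) and Theorem 4.1. For the remaining bound, we first show that for integers $q\ge2$ and $8q\le k<K$,
$$M(3k)\le\tfrac19M(k)+24\,\delta(k,q)f^{\rm TI}.\tag{6}$$

We may assume $M(3k)>M(k)/9$. Write $\delta=\delta(k,q)$ and choose $i$ with $R_i(3k)=M(3k)$. By Proposition 4.2, every integer $0\le j\le1/(6\delta)$ satisfies
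$$\sqrt{R_i(3k+2j)}\ge(1-3j\delta)\sqrt{M(3k)}\ge\tfrac12\sqrt{M(3k)}.$$
There are at least $1/(6\delta)$ such integers. Since $\delta\ge1/k$, each has $2j<K$. Lemma B.1(2) then gives $f^{\rm TI}\ge M(3k)/(24\delta)$, which proves (6).

Let $\varepsilon_k=\max\{0,M(3k)-M(k)/9\}$, so that $\varepsilon_k\le1$. By the monotonicity of $M$,
$$f^{\rm TV}\le3\sum_{k<K}M(3k)\le\tfrac13f^{\rm TV}+3\sum_{k<K}\varepsilon_k.$$
Thus $f^{\rm TV}\le\frac92\sum_{k<K}\varepsilon_k$. Set $q_0=\lceil4L/\log L\rceil$ and note that $\Delta\le e^L$. The following three ranges cover all $k<K$.

- For $k<8q_0$, the bound $\varepsilon_k\le1\le f^{\rm TI}$ gives a total of $\lesssim f^{\rm TI}L/\log L$.
- For $8q_0\le k<8L$, use (6) with $q=q_0$. Here $\Delta^{1/q_0}\le L^{1/4}$, so $\delta(k,q_0)\lesssim L^{1/4}/\sqrt{q_0}$. The total is $\lesssim f^{\rm TI}L^{3/4}\sqrt{\log L}\lesssim f^{\rm TI}L/\log L$.
- For $k\ge8L$, use (6) with $q=L$. Then $\varepsilon_k\le\min\{1,b/k\}$, where $b=144000\,e\sqrt L\,f^{\rm TI}$. By Lemma B.1(1), $K/b\le K/f^{\rm TI}\le\nu$. The total is at most $\int_0^K\min\{1,b/x\}\,dx\le b(1+\log\nu)$.

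Adding these totals and using $\sqrt L\lesssim L/\log L$, we get $1+\chi\lesssim\sqrt L\log\nu+L/\log L$.

*Lower bound.* Let $\mu=\min\{K,\sqrt n,L/\log L\}$. We first show that
$$1+\chi^*\gtrsim\mu.\tag{7}$$
This is trivial if $\mu<8$. Otherwise $N=\lfloor\mu/4\rfloor\ge2$ satisfies $N+1\le K$, $(N+1)^2\le n$, and
$$(N+2)\log N\le2N\log L\le L/2\le L-4\le\log\Delta.$$
So Proposition 5.1 gives (7).

If $L>(\log\nu)^3$, then $\sqrt L\log\nu\le L^{5/6}\lesssim L/\log L$, and (7) suffices. The right side of (1) is at most $\nu$, so bounded values of $\nu$ need no argument. It is also at most $\mu+\sqrt L\log\nu$. It therefore remains to show that $1+\chi^*\gtrsim\sqrt L\log\nu$ when $\nu$ exceeds an absolute constant and $L\le(\log\nu)^3$. Set $S=\lfloor\frac14\log_2\nu\rfloor$.

Suppose that $\log\Delta\ge2500$, and take $\ell=\lfloor\sqrt{\log\Delta}\rfloor$ and $N=\ell^2$. Then $e^N\le\Delta$ and $K_0\le2(\log\nu)^3\nu^{1/4}\le\nu^{1/3}$. Parts 1 and 2 of Proposition 5.3 give $1+\chi^*\gtrsim S\ell\gtrsim\sqrt L\log\nu$.

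If $\log\Delta<2500$, then $L$ is bounded and we can omit the layers. Let $K_0=2^S$. Take sets $H_s$ of size $2^s$, for $1\le s\le S$, and a sink $Z$ of size $SK_0^2$. Join each $H_s$ to $Z$ with weight $1$, and fill each diagonal block with equal entries so that all degrees are $1$. There are at most $K_0^3\le\nu$ nodes.

The walk leaves $H_s$ for $Z$ with probability $2^{-s}$ per step, and $\beta\le2^{-s}$ on $H_s$. Condition (H4) holds with $Z'=Z$, so (5) applies and $f^{\rm TI}\le1+1+3=5$ at horizon $K_0$. By Lemma B.1(3),
$$M(2^s)\ge(1-2^{-s})^{2^{s+1}}2^{-s}\ge2^{-s}/16.$$
Summing over the intervals $[2^{s-1},2^s)$ gives $f^{\rm TV}\ge S/32\gtrsim\log\nu$. ∎

**Proof of Theorem 4.4.** The upper bound is Theorem 4.3 with $\Delta=n$. For the converse, take
$$\ell=\big\lfloor\tfrac12\sqrt{\log_2n}\big\rfloor,\qquad S=\big\lfloor\tfrac16\log_2n\big\rfloor.$$
For large $n$, we have $\ell\ge50$ and $8N2^NK_0^3=64N^42^{N+3S}\le64N^4n^{3/4}\le n$. The graph constructed for Proposition 5.3(3) then has $1+\chi\gtrsim S\ell$ at horizon $K_0\le n$. This proves part 1.

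Under raw connectivity or induction, $A$ is symmetric and $A^{2k}$ is a power series in $C$ with nonnegative coefficients. Since $R_i(k)=(A^{2k})_{ii}$, part 2 follows if $z$ maximizes $(C^k)_{ii}$ over $i$ for every $k\ge0$. This is clear for $k\le1$, so let $k\ge2$.

First, no node $i\notin Z$ is a maximizer. Let $\rho$ be the spectral radius of $C$. Such a node has degree at most $n_0$, so
$$(C^k)_{ii}=(Ce_i)^TC^{k-2}(Ce_i)\le n_0\rho^{k-2}.$$
On the other hand, $\rho$ is an eigenvalue of $C$, with $\rho\ge|Z|-1\ge0.9n$, and $\operatorname{tr}C^2\le n^2$. Hence
$$\operatorname{tr}C^k\ge\rho^k-\rho^{k-2}(\operatorname{tr}C^2-\rho^2)\ge0.6\,n^2\rho^{k-2}>n\,n_0\rho^{k-2}.$$
Thus $(C^k)_{ii}$ is below the average diagonal entry.

Second, let $i\in Z'$. Put $u=e_z-e_i$ and $v=e_z+e_i$, and let $g$ be the indicator vector of the neighbors of $z$ outside $Z$. Then $Cu=g-u$ and $v^Tu=0$, so
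$$(C^k)_{zz}-(C^k)_{ii}=v^TC^ku=\sum_{j=0}^{k-1}(-1)^{k-1-j}\,v^TC^jg.$$
Since $z$ and $i$ are adjacent, $Cv\ge v$ entrywise. The numbers $v^TC^jg$ are therefore nonnegative and nondecreasing in $j$. The last term of the alternating sum has a plus sign, so the sum is nonnegative. Hence $z$ is a maximizer. ∎
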